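\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert_2}
\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\Err}{\mathcal E}
\newcommand{\Gauss}{\mathcal N}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Co}{Co}

\title{How Actions and Discounting Determine the Iteration Complexity
of Black-Box Apprenticeship Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The apprenticeship learning algorithm of Abbeel and Ng, and its quantum version
by Ambainis and Lim, call a reinforcement learning solver once per iteration.
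For features in the Euclidean unit ball, the known dimension-free bound for
reaching error $\epsilon$ is of order $\epsilon^{-2}$ calls. We show that the
exponent $2$ can be lowered for every fixed number of actions $A\ge2$ and
discount factor $\gamma$. If $A\gamma^2>1$, then in the worst case over the
feature dimension and the number of states $S$, the optimal number of calls is
\[
\Theta(\epsilon^{-\alpha}),\qquad \alpha=\frac{2\ln A}{\ln(A/\gamma^2)}<2 .
\]
A deterministic classical algorithm attains this bound. The lower bound holds
for quantum algorithms that output a classical description of a policy, make
$o(S/\log S)$ direct queries to the environment, and call in superposition a
solver that is exactly optimal from the initial distribution. If the solver may
be approximate and restricted to a class of policies, we determine the optimal
number of calls up to absolute constants for all $A$ and $\gamma$, and find a
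phase transition at $A\gamma^2=1$. Finally, for all fixed $A\ge2$ and
$\gamma\in(0,1)$, mixtures of $\Theta(\epsilon^{-\alpha})$ deterministic
stationary policies are sufficient, and in the worst case necessary, to match an
expert.
\end{abstract}

\section{Introduction}

In many control tasks it is easier to demonstrate good behaviour than to write
down a reward for it. Apprenticeship learning assumes that the unknown reward is
linear in a given set of features. It looks for a policy that accumulates almost
the same features as an expert, and therefore earns almost the same reward.

\citet{abbeel} reduced this task to reinforcement learning. Their algorithm
proposes a reward, asks a solver for a good policy under that reward, compares
the policy with the expert, and repeats. Each iteration solves an entire Markov
decision process, so the number of iterations is the basic measure of the cost
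of the reduction.

\citet{ambainis} implemented the steps of an iteration with quantum subroutines.
Their classical and quantum algorithms share the iteration bound
\begin{equation}\label{eq:old}
O\left(\frac{k}{(1-\gamma)^2(\epsilon^2-\epsilon_{\mathrm{RL}})}
\log\frac{k}{(1-\gamma)^2\epsilon^2}\right),
\end{equation}
where $k$ is the number of features, $\gamma$ is the discount factor, $\epsilon$
is the target error and $\epsilon_{\mathrm{RL}}$ is the error of the solver. The
number of actions enters their cost per iteration, but it does not enter
Equation~\eqref{eq:old}. We ask how far the number of iterations can be reduced,
and whether calling the solver in superposition reduces it further. The answer
is governed by the interplay between the number of actions and the discount
factor.

\subsection{Markov decision processes and apprenticeship learning}

We consider a Markov decision process (MDP) without a reward. It has $S$ states,
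$A\ge2$ actions, transition probabilities $p(s'\vert s,a)$, an initial
distribution $\mathcal D$ and a discount factor $\gamma\in[0,1)$. Each
state-action pair has a feature vector $\phi(s,a)\in[0,1]^k$. As in
\citet{ambainis}, we assume $\norm{\phi(s,a)}\le1$. This norm bound is dropped
only in Corollary~\ref{cor:cube}.

A \emph{policy} chooses each action using the states and actions seen so far and
private randomness. It is \emph{stationary} if it draws the action afresh from a
distribution that depends only on the current state. A \emph{mixture} draws one
of several policies at time $0$ and follows it thereafter. The \emph{feature
expectation} of a policy $\pi$ is
\[
\mu(\pi)=\E\left[\sum_{t=0}^\infty\gamma^t\phi\big(s^{(t)},a^{(t)}\big)
\,\Big\vert\, s^{(0)}\sim\mathcal D,\ \pi\right].
\]
Thus $w\cdot\mu(\pi)$ is the value of $\pi$ under the reward $w\cdot\phi$. Let
$\pi_E$ be the expert's policy and let $\mu_E=\mu(\pi_E)$. The \emph{error} of
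$\pi$ is $\norm{\mu(\pi)-\mu_E}$, and the goal is a policy of error at most
$\epsilon$.

\subsection{Our work}

Define
\begin{equation}\label{eq:rate}
\Err(n)=\sum_{t=0}^\infty\gamma^t
\min\left\{\frac1{\sqrt n},\ \frac{A^{(t+1)/2}}{n}\right\}
\qquad\text{and, for }\gamma>0,\qquad
\alpha=\frac{2\ln A}{\ln(A/\gamma^2)}\in(0,2).
\end{equation}
Our main result is that $\Err(n)$ is, up to absolute constants, the smallest
error that can be guaranteed with $n$ solver calls, in the worst case over $k$
and $S$. Here the solver optimizes, to high accuracy, over a class of policies
whose mixtures can match the expert.

The upper bound (Theorem~\ref{thm:upper}) is attained by a deterministic
algorithm that needs to know neither $A$ nor $\gamma$. It replaces the
maximum-margin reward vector by a Gaussian centre of gravity. The improvement
comes from a structural property of MDPs: all feature expectations lie in one
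ellipsoid that has few long axes (Lemma~\ref{lem:ellipsoid}).

The lower bound (Theorem~\ref{thm:lower}) holds for quantum algorithms. They may
call the solver in superposition, make $o(S/\log S)$ further quantum queries to
the MDP and to the expert, and output a classical description of any policy.

When $A\gamma^2>1$, which includes every $\gamma>1/\sqrt2$, the lower bound
keeps its order for an exact solver that optimizes the value from $\mathcal D$
over \emph{all} policies. For $\gamma\ge3/4$ and small $(1-\gamma)\epsilon$, the
optimal number of calls is
\[
\Theta\Big(\big((1-\gamma)\epsilon\big)^{-\alpha}\Big)
\]
with absolute constants. For example, $A=2$ and $\gamma=0.9$ give
$\alpha\approx1.53$. If the features are only assumed to lie in $[0,1]^k$, then
for fixed $\epsilon$, $A$ and $\gamma$ with $A\gamma^2>1$, the optimal
dependence on $k$ is $k^{\alpha/2}$ (Corollary~\ref{cor:cube}). In particular,
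it is sublinear.

We also determine how many deterministic stationary policies a mixture needs in
the worst case. The answer is $\Theta(\epsilon^{-\alpha})$ for all fixed $A\ge2$
and $\gamma\in(0,1)$ (Theorem~\ref{thm:mixture}). Table~\ref{tab} collects the
results. It also shows the one case that we do not settle, namely the number of
calls to an unrestricted solver when $A\gamma^2\le1$.

\begin{table}[ht]
\centering
\caption{Worst-case bounds over $k$ and $S$, for fixed $A\ge2$ and
$\gamma\in(0,1)$, as $\epsilon\to0$. The bounds on calls hold both classically
and quantumly, in the model of Section~\ref{sec:model}. The Frank--Wolfe
analysis gives $O(\epsilon^{-2})$ in every entry.}\label{tab}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
Regime & Calls, solver over a class & Calls, unrestricted solver & Mixture size\\
\midrule
$A\gamma^2>1$ & $\Theta(\epsilon^{-\alpha})$ & $\Theta(\epsilon^{-\alpha})$
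 & $\Theta(\epsilon^{-\alpha})$\\
$A\gamma^2=1$ & $\Theta(\epsilon^{-1}\log\frac1\epsilon)$
 & $\Omega(\epsilon^{-1})$, $O(\epsilon^{-1}\log\frac1\epsilon)$
 & $\Theta(\epsilon^{-1})$\\
$A\gamma^2<1$ & $\Theta(\epsilon^{-1})$
 & $\Omega(\epsilon^{-\alpha})$, $O(\epsilon^{-1})$
 & $\Theta(\epsilon^{-\alpha})$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:prelim} fixes the model and discusses earlier work.
Section~\ref{sec:upper} gives the algorithm, and Section~\ref{sec:lower} proves
the matching quantum lower bound. Section~\ref{sec:mixture} treats the size of
mixtures, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, $\Co$ for the convex hull, and $\Gauss$ for the
standard Gaussian measure on $\mathbb R^k$. For a positive definite matrix $B$,
let $\Vert x\Vert_B=\sqrt{x^TBx}$. We set $H=1/(1-\gamma)$ and, for real $n>0$,
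\[
\rho(n)=\sqrt n\,\Err(n)=\sum_{t\ge0}\gamma^t\min\Big\{1,\sqrt{A^{t+1}/n}\Big\}.
\]
Comparing terms gives $\rho(n/4)\le2\rho(n)$, and
$\Err(\lambda n)\le\Err(n)/\sqrt\lambda$ for $\lambda\ge1$. For $\gamma>0$,
define $\beta$ by $\gamma=A^{-\beta}$. Then $1/\alpha=1/2+\beta$.

\subsection{Computational model}\label{sec:model}

Let $\eta\ge0$, and let $\Pi$ be a class of policies with
$\mu_E\in\Co\{\mu(\pi):\pi\in\Pi\}$. An \emph{$\eta$-solver} maps each
$w\in\mathbb R^k$ with $\norm w\le1$ to a policy $\pi_w\in\Pi$ and a vector
$\hat\mu_w$ such that
\begin{equation}\label{eq:solver}
w\cdot\mu(\pi_w)\ge\sup_{\pi\in\Pi}w\cdot\mu(\pi)-\eta,
\qquad \norm{\hat\mu_w-\mu(\pi_w)}\le\eta .
\end{equation}
The solver is \emph{unrestricted} if $\Pi$ contains all policies, and
\emph{exact} if $\eta=0$. The learner is also given a vector $\hat\mu_E$ with
$\norm{\hat\mu_E-\mu_E}\le\eta$. An \emph{instance} consists of an MDP, an
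expert, a solver and $\hat\mu_E$. One call corresponds to the reinforcement
learning step and the mean estimation step in one iteration of \citet{ambainis}.
We count calls. Other computation is free, and we ignore the finite precision of
real numbers.

A quantum call is the unitary
\[
\ket w\ket y\mapsto\ket w\ket{y\oplus\langle\pi_w,\hat\mu_w\rangle},
\]
where $w$ ranges over any finite set chosen by the algorithm. In our lower
bounds $\pi_w$ is deterministic and stationary, and the string
$\langle\pi_w,\hat\mu_w\rangle$ contains its entire table of actions.

The algorithm may also make \emph{environment queries} to four oracles. The
oracle $\mathcal O_\Phi$ returns $\phi(s,a)$, and $\mathcal O_R$ returns
$w\cdot\phi(s,a)$. The oracles $\mathcal O_P$ and $\mathcal O_{\pi_E}$ prepare
$\sum_{s'}\sqrt{p(s'\vert s,a)}\ket{s'}$ and
$\sum_a\sqrt{\pi_E(a\vert s)}\ket a$. Each oracle is controlled on its
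arguments. Inverses and controlled versions of all calls and queries are
allowed. Our lower bounds permit $o(S/\log S)$ environment queries. Some limit
is needed, because a learner that reads the whole MDP has no use for a solver.

Numbers of calls and queries are worst-case counts. At the end, the algorithm
measures a classical string that describes a policy. This policy has no oracle
access when it is executed.

\subsection{Related work}

\citet{zahavy} identified the projection algorithm of \citet{abbeel} with the
Frank--Wolfe method. Their analysis gives $O(H^2/\epsilon^2)$ calls in our
normalization, and $O(kH^2/\epsilon^2)$ calls for features in $[0,1]^k$. They
also obtain a linear rate whose constant depends on the facial geometry of the
instance. \citet{syed} need $O(H^2\epsilon^{-2}\log k)$ calls for the different
goal of competing with the expert on each feature separately. Cutting-plane
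methods need $O(k\log(H/\epsilon))$ calls; see \citet{hazan} and \citet{halbey}.
For convex minimization, \citet{gladin} replaces the ambient dimension by that
of a subspace which approximates the oracle's answers to within $O(\epsilon)$.
None of these bounds uses the number of actions.

For general convex sets in high dimension, order $\epsilon^{-2}$ is optimal both
for the number of linear optimization calls \citep{jaggi,lan} and for the number
of points in an approximate convex combination \citep{mirrokni}. For MDPs, exact
representations by mixtures are studied by \citet{feinberg} and \citet{dufour}.
Their size grows with the number of features or states. The threshold
$A\gamma^2=1$ also appears in the work of \citet{bubeck} on open-loop planning
with noisy rewards, which is a different problem with a different exponent.
Quantum algorithms for solving a single MDP \citep{wang,doriguello} reduce the
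cost of one call and can be combined with our algorithm.

We borrow several ideas. The centre of gravity method is due to \citet{levin}
and \citet{newman}. Replacing a maximum-margin vector by a centre of mass is the
idea of the Bayes point machine \citep{herbrich}, which \citet{gilad} analysed
using log-concavity. \citet{ramachandran} use a posterior mean reward in inverse
reinforcement learning. Comparing every policy with the uniformly random one is
the importance sampling argument of \citet{kearns}. Our lower bound starts from
the simplex example of \citet{jaggi} and \citet{lan}. Its quantum part is in the
spirit of the polynomial method \citep{beals} and the rank method \citep{boneh}.
Section~\ref{sec:mixture} refines Maurey's sampling argument \citep{pisier}.

\section{Apprenticeship learning via Gaussian centres of gravity}\label{sec:upper}

\subsection{Classical tools}

We use two known inequalities. The first is Gr\"unbaum's inequality for
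log-concave densities.

\begin{fact}[\citealp{lovasz}]\label{fact:grunbaum}
If $X\in\mathbb R^k$ has a log-concave density, then every closed halfspace that
contains $\E X$ has probability at least $1/e$.
\end{fact}

\begin{fact}[\citealp{sidak}]\label{fact:sidak}
If $(X_1,\dots,X_n)$ is a centred Gaussian vector and $u>0$, then
$\Pr[\max_i\vert X_i\vert\le u]\ge\prod_i\Pr[\vert X_i\vert\le u]$.
\end{fact}

Let $W$ be a convex set with $\Gauss(W)>0$. Call a point $v$ \emph{balanced} for
$W$ if every closed halfspace $F$ with $v$ on its boundary satisfies
$\Gauss(W\cap F)\ge0.35\,\Gauss(W)$. Applying this to the opposite halfspace
gives $\Gauss(W\cap F)\le0.65\,\Gauss(W)$.

By Fact~\ref{fact:grunbaum}, the mean of $\Gauss$ conditioned on $W$ is
balanced. The slack between $0.35$ and $1/e$ leaves room to estimate this mean
by sampling, as in \citet{bertsimas}. Our theorems concern calls only and do not
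rely on such an implementation.

\subsection{An ellipsoid containing all feature expectations}

During the first few steps, no policy can make a trajectory much more likely
than the uniformly random policy does. The later steps are damped by the
discount factor. The next lemma combines these two effects.

\begin{lemma}\label{lem:ellipsoid}
For every MDP and every real $m>0$, there is a positive semidefinite matrix $M$
with $\tr M\le m$ such that every policy $\pi$ satisfies
\[
\Vert\mu(\pi)\Vert_{(I+M)^{-1}}\le\rho(m).
\]
\end{lemma}

\begin{proof}
Write $\phi_t=\phi(s^{(t)},a^{(t)})$. Let $\Gamma_t$ be the expectation of
$\phi_t\phi_t^T$ under the uniformly random policy, so that $\tr\Gamma_t\le1$.
Under any policy, a trajectory $s^{(0)},a^{(0)},\dots,s^{(t)},a^{(t)}$ has
probability at most
$\mathcal D(s^{(0)})\prod_{l<t}p(s^{(l+1)}\vert s^{(l)},a^{(l)})$. This is
$A^{t+1}$ times its probability under the uniformly random policy. Hence, for
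every $v\in\mathbb R^k$,
\begin{equation}\label{eq:ratio}
\big\vert\E_\pi[v\cdot\phi_t]\big\vert\le\sqrt{\E_\pi[(v\cdot\phi_t)^2]}
\le A^{(t+1)/2}\sqrt{v^T\Gamma_tv}.
\end{equation}

Let $\mathcal T=\{t\ge0:A^{t+1}\le m\}$. If $\mathcal T$ is empty, then
$\rho(m)=H$ and $M=0$ works. Otherwise put
\[
b_t=\gamma^tA^{(t+1)/2},\qquad b=\sum_{t\in\mathcal T}b_t,\qquad
M=\frac mb\sum_{t\in\mathcal T}b_t\Gamma_t .
\]
Then $\tr M\le m$ and $\rho(m)=b/\sqrt m+\sum_{t\notin\mathcal T}\gamma^t$. By
Equation~\eqref{eq:ratio} and the Cauchy--Schwarz inequality,
\begin{align*}
\vert v\cdot\mu(\pi)\vert
&\le\sum_{t\in\mathcal T}b_t\sqrt{v^T\Gamma_tv}
   +\norm v\sum_{t\notin\mathcal T}\gamma^t\\
&\le\frac b{\sqrt m}\sqrt{v^TMv}+\norm v\sum_{t\notin\mathcal T}\gamma^t
\ \le\ \rho(m)\,\Vert v\Vert_{I+M}.
\end{align*}
Taking $v=(I+M)^{-1}\mu(\pi)$ proves the lemma.
\end{proof}

\subsection{The algorithm and its convergence}

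The learner does not know the matrix $M$. Algorithm~\ref{alg} benefits from it
without estimating it.

\begin{algorithm}[ht]
\caption{Apprenticeship learning via Gaussian centres of gravity}\label{alg}
\begin{algorithmic}[1]
\Require A solver, the estimate $\hat\mu_E$, a number of calls $n$.
\Ensure A mixture of at most $n$ policies returned by the solver.
\State Set $W_0=\mathbb R^k$.
\For{$i=1,\dots,n$}
\State Choose a balanced point $v^{(i)}$ for $W_{i-1}$, such as the mean of
$\Gauss$ conditioned on $W_{i-1}$.
\State Set $w^{(i)}=v^{(i)}/\Vert v^{(i)}\Vert_2$, or $w^{(i)}=0$ if $v^{(i)}=0$.
\State Call the solver on $w^{(i)}$ to get $\pi^{(i)}$ and $\hat\mu^{(i)}$. Set
$x^{(i)}=\hat\mu_E-\hat\mu^{(i)}$.
\State If $x^{(i)}=0$, return $\pi^{(i)}$.\label{line:early}
\State Set $W_i=\{v\in W_{i-1}:(v-v^{(i)})\cdot x^{(i)}\ge0\}$.
\EndFor
\State Find a probability vector $\lambda$ that minimizes
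$\Vert\sum_i\lambda_ix^{(i)}\Vert_2$.
\State Return the mixture of the policies $\pi^{(i)}$ with weights $\lambda_i$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cut}
Suppose that Algorithm~\ref{alg} does not return in Line~\ref{line:early}. Let
$M$ be positive semidefinite with $\tr M\le n/4$. Let $\sigma>0$ and $\zeta\ge0$
satisfy $\Vert x^{(i)}\Vert_{(I+M)^{-1}}\le\sigma$ and
$w^{(i)}\cdot x^{(i)}\le\zeta$ for all $i\in[n]$. Then the distance $d$ from the
origin to $\Co\{x^{(1)},\dots,x^{(n)}\}$ satisfies
\[
d\le\sqrt{4.2}\,\zeta+\frac{2\sqrt2\,\sigma}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
Since every cut passes through a balanced point,
$0.35^i\le\Gauss(W_i)\le0.65^i$. If $v^{(i)}\ne0$, the Gaussian tail bound and
balance give
\[
e^{-\Vert v^{(i)}\Vert_2^2/2}
\ge\Gauss\big(\{v:(v-v^{(i)})\cdot v^{(i)}\ge0\}\big)
\ge0.35\,\Gauss(W_{i-1})\ge0.35^n .
\]
Thus $\Vert v^{(i)}\Vert_2^2\le2.1n$ for all $i$, and consequently
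\begin{equation}\label{eq:offset}
v^{(i)}\cdot x^{(i)}\le\sqrt{2.1n}\,\zeta .
\end{equation}

Consider the symmetric set
\[
L=\{y\in\mathbb R^k:\vert y\cdot x^{(i)}\vert\le2\sigma\text{ for all }i\in[n]\}.
\]
Let $Y$ be a centred Gaussian vector with covariance $(I+M)^{-1}$. Each
$Y\cdot x^{(i)}$ has variance at most $\sigma^2$, so Fact~\ref{fact:sidak} gives
$\Pr[Y\in L]\ge0.95^n$. The density of $Y$ is at most $\sqrt{\det(I+M)}$ times
that of $\Gauss$, and $\det(I+M)\le e^{\tr M}\le e^{n/4}$. Therefore
$\Gauss(L)\ge e^{-n/8}\,0.95^n$.

We may assume $d>0$. Let $u$ be the unit vector pointing to the point of the
convex hull nearest to the origin. Then $u\cdot x^{(i)}\ge d$ for all $i$. By
the symmetry of $L$,
\[
\Gauss\big(L+\sqrt{n/2}\,u\big)
=e^{-n/4}\int_L\cosh\big(\sqrt{n/2}\;u\cdot y\big)\,d\Gauss(y)
\ge\big(0.95\,e^{-3/8}\big)^n>0.65^n .
\]
So this translate of $L$ is not contained in $W_n$. Hence there are $y\in L$ and
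$i\in[n]$ with $(y+\sqrt{n/2}\,u-v^{(i)})\cdot x^{(i)}<0$. By
Equation~\eqref{eq:offset}, this implies
$\sqrt{n/2}\,d<\sqrt{2.1n}\,\zeta+2\sigma$, as required.
\end{proof}

\begin{theorem}[Convergence of Algorithm~\ref{alg}]\label{thm:upper}
For every MDP, every $\eta$-solver and every $n\ge1$, Algorithm~\ref{alg} makes
at most $n$ calls and no environment queries, and returns a policy of error at
most
\[
12\,\Err(n)+14\,\eta .
\]
\end{theorem}

\begin{proof}
If the algorithm returns in Line~\ref{line:early}, the error is at most $2\eta$.
Otherwise, take $M$ from Lemma~\ref{lem:ellipsoid} with $m=n/4$. The vector
$x^{(i)}$ is within Euclidean distance $2\eta$ of $\mu_E-\mu(\pi^{(i)})$, and
$\Vert\cdot\Vert_{(I+M)^{-1}}\le\norm\cdot$. Hence
\[
\Vert x^{(i)}\Vert_{(I+M)^{-1}}\le2\rho(n/4)+2\eta\le4\rho(n)+2\eta .
\]
Since $\mu_E\in\Co\{\mu(\pi):\pi\in\Pi\}$, Equation~\eqref{eq:solver} gives
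$w^{(i)}\cdot(\mu_E-\mu(\pi^{(i)}))\le\eta$, and so
$w^{(i)}\cdot x^{(i)}\le3\eta$. Lemma~\ref{lem:cut} now yields
\[
\Big\Vert\sum_i\lambda_ix^{(i)}\Big\Vert_2
\le8\sqrt2\,\Err(n)+\big(3\sqrt{4.2}+4\sqrt2\big)\eta\le12\,\Err(n)+12\,\eta .
\]
The error of the mixture exceeds the left-hand side by at most $2\eta$.
\end{proof}

\section{Quantum lower bound}\label{sec:lower}

We build MDPs that hide a random sign matrix with $2n$ rows and many columns. A
solver call accesses one row, and an environment query accesses one column. A
policy of small error has to be correlated with more than $n$ of the rows.

\subsection{The hard instances}\label{sec:instances}

Fix $n\ge1$ and put $m=2n$. Let $C\ge1$ be an integer and let
$z\in\{\pm1\}^{m\times C}$.

\paragraph{Groups.}
To \emph{$d$-split} a set $G$ means to partition it into
$\min\{d,\vert G\vert\}$ nonempty parts of size at most
$\lceil\vert G\vert/d\rceil$. First $\lfloor A/2\rfloor$-split $[m]$ into
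\emph{top groups}. Then recursively $A$-split each group into its
\emph{children}. A singleton is its own only child. Any two groups are nested or
disjoint, so there are at most $2m-1$ distinct groups.

Let $G_0(j)$ be the top group containing $j$, and let $G_{t+1}(j)$ be the child
of $G_t(j)$ containing $j$. Since $\lfloor A/2\rfloor\ge A/3$,
\begin{equation}\label{eq:size}
\vert G_t(j)\vert\le\big\lceil6n/A^{t+1}\big\rceil .
\end{equation}

\paragraph{States and transitions.}
The states are the \emph{contexts} $c\in[C]$ and the triples $(c,b,G)$, where
$b\in\{\pm1\}$ and $G$ is a group. There are at most $8nC$ states. The initial
distribution is uniform on the contexts.

All transitions are deterministic. The successors of $c$ are the triples
$(c,b,G)$ with $b\in\{\pm1\}$ and $G$ a top group. The successors of $(c,b,G)$
are the triples $(c,b,G')$ with $G'$ a child of $G$. Each state has at most $A$
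successors, and we fix a map from the actions onto them. The transitions do not
depend on $z$.

\paragraph{Features.}
There are $4n$ coordinates, with basis vectors $e_{j,\tau}$ for $j\in[m]$ and
$\tau\in\{\pm1\}$. A state-action pair that leads to $(c,b,G)$ has the feature
vector
\[
f(G)\sum_{j\in G}e_{j,\,bz_{jc}} .
\]
We use two choices of $f$.
\begin{itemize}
\item In \emph{family I}, $f(G)=\vert G\vert^{-1/2}$.
\item In \emph{family II}, which we use only for $\gamma>0$, $f(G)=1$ if
$\vert G\vert=1$ and $f(G)=0$ otherwise.
\end{itemize}
In both cases the features lie in $[0,1]^{4n}$ and have norm at most $1$. Define
\[
r_{ij}=\sum_{t:\,j\in G_t(i)}\gamma^tf(G_t(i)),\qquad r_j=r_{jj},\qquad
r=\min_jr_j .
\]
We claim that
\begin{equation}\label{eq:r}
r\ge\rho(n)/\sqrt7\quad\text{in family I},\qquad
r\ge H(6n)^{-\beta}\quad\text{in family II}.
\end{equation}
The first bound follows from Equation~\eqref{eq:size} and
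$\lceil6x\rceil\le7\max\{1,x\}$. For the second, Equation~\eqref{eq:size} shows
that $G_t(j)$ is a singleton for all $t\ge t_0=\lceil\log_A(6n)\rceil-1$, and
$\gamma^{t_0}\ge(6n)^{-\beta}$.

\paragraph{The policy class.}
For $i\in[m]$ and $\sigma\in\{\pm1\}$, define a deterministic stationary policy
$\pi_{i,\sigma}$ as follows. From context $c$ it moves to
$(c,\sigma z_{ic},G_0(i))$. It then always moves to the child that contains $i$.
At states whose group does not contain $i$, it plays a fixed action. Its table
depends only on row $i$ of $z$. Let $\Pi$ consist of these $2m$ policies.

With $\kappa_{ij}=\frac1C\sum_cz_{ic}z_{jc}$, coordinate $(j,\tau)$ of
$\mu(\pi_{i,\sigma})$ equals
\begin{equation}\label{eq:coordinates}
r_{ij}\,\frac{1+\sigma\tau\kappa_{ij}}2 .
\end{equation}
Note that $\kappa_{ii}=1$. Let $\nu_{i,\sigma}$ be the vector obtained from
Equation~\eqref{eq:coordinates} by replacing $\kappa_{ij}$ by $0$ for all
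$j\ne i$. It does not depend on $z$.

\paragraph{The expert.}
Put $I(c)=[m]$ and $I(c,b,G)=\{i\in G:z_{ic}=b\}$. At a state $s$, the expert
plays the action of $\pi_{i,+}$ for a uniformly random $i\in I(s)$. If $I(s)$ is
empty, it plays a fixed action. This is a stationary policy, and its behaviour
in context $c$ depends only on column $c$ of $z$.

When $I(s)$ is nonempty, the expert moves to a successor $s'$ with probability
$\vert I(s')\vert/\vert I(s)\vert$. These ratios telescope, so its sequence of
states has the same law as under the uniform mixture of the $\pi_{i,+}$. Hence
$\mu_E=\frac1m\sum_i\mu(\pi_{i,+})$.

\paragraph{The solver.}
On input $w$, the solver picks the pair $(i,\sigma)$ that maximizes
$w\cdot\nu_{i,\sigma}$, breaking ties in a fixed order. It returns
$\pi_{i,\sigma}$ and $\nu_{i,\sigma}$. The learner is given
$\hat\mu_E=\frac1m\sum_i\nu_{i,+}$. Neither $\hat\mu_E$ nor the map
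$w\mapsto(i,\sigma)$ depends on $z$.

\begin{lemma}\label{lem:valid}
Let $\xi(z)=\max_{i,\sigma}\norm{\mu(\pi_{i,\sigma})-\nu_{i,\sigma}}$. The
solver above is a $2\xi(z)$-solver, and $\norm{\hat\mu_E-\mu_E}\le\xi(z)$. In
family I, for uniformly random $z$, $\xi(z)\to0$ in probability as $C\to\infty$.
In family II, $\xi(z)=0$ for all $z$, and the solver is exact and unrestricted.
\end{lemma}

\begin{proof}
Replacing $\nu_{i,\sigma}$ by $\mu(\pi_{i,\sigma})$ changes each score
$w\cdot\nu_{i,\sigma}$ by at most $\xi(z)$. This gives
Equation~\eqref{eq:solver} with $\eta=2\xi(z)$. The bound on $\hat\mu_E$ follows
by averaging.

For $i\ne j$, $\kappa_{ij}$ is a mean of $C$ independent uniform signs. There
are fewer than $m^2$ such pairs and $r_{ij}\le H$, so $\xi(z)\to0$ in
probability.

In family II we have $r_{ij}=0$ for $i\ne j$, so
$\mu(\pi_{i,\sigma})=\nu_{i,\sigma}=r_ie_{i,\sigma}$. Moreover, every trajectory
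reaches a singleton $\{j\}$, and its discounted sum of features is
$r_je_{j,\tau}$ for some $\tau$. The feature expectation of every policy
therefore lies in the convex hull of the $\nu_{j,\tau}$. So the returned policy
is optimal among all policies.
\end{proof}

\subsection{Analysis of quantum algorithms}

For $x\in\mathbb R^{4n}$, write $\Delta_j(x)=x(j,+)-x(j,-)$. Say that a policy
$\pi$ \emph{matches row $j$} if $\Delta_j(\mu(\pi))>r_j/(2m)$.

\begin{lemma}\label{lem:match}
If $\pi$ matches at most $n$ rows, then
$\norm{\mu(\pi)-\hat\mu_E}\ge r/\sqrt{32n}$.
\end{lemma}

\begin{proof}
We have $\Delta_j(\nu_{j,+})=r_j$ and $\Delta_j(\nu_{i,+})=0$ for $i\ne j$, so
$\Delta_j(\hat\mu_E)=r_j/m$. Hence $x=\hat\mu_E-\mu(\pi)$ satisfies
$\Delta_j(x)\ge r/(2m)$ for at least $n$ rows $j$. It follows that
\[
\norm x^2\ge\frac12\sum_j\Delta_j(x)^2\ge\frac{nr^2}{8m^2}=\frac{r^2}{32n}.
\qedhere
\]
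\end{proof}

\begin{lemma}\label{lem:quantum}
Let $C\ge3$ and let $z$ be uniformly random. Suppose that a quantum algorithm
makes at most $n$ solver calls and at most $q$ environment queries, where $q$ is
an integer with $q\le C/(64m^2\ln C)$. Then its output matches more than $n$
rows with probability at most
\[
n\,2^m\exp\big(-C/(64m^2)\big).
\]
\end{lemma}

\begin{proof}
A \emph{cross} is a subset of $[m]\times[C]$ formed by the union of $n$ rows and
$q$ columns. The number $K$ of crosses satisfies
\[
K\le2^mC^q\le2^m\exp\big(C/(64m^2)\big).
\]

\emph{Step 1: a fixed policy.} Fix a policy $\pi$. The law of its trajectory
does not depend on $z$. Suppose that at time $t$ the trajectory moves to
$(c,b,G)$. If $j\notin G$, this step contributes nothing to $\Delta_j$. If
$j\in G$, then $G=G_t(j)$ and the step contributes
$\gamma^tf(G_t(j))\,b\,z_{jc}$. Therefore
\[
\Delta_j(\mu(\pi))=\frac{r_j}C\sum_{c=1}^C\theta_{jc}z_{jc},
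\]
where the numbers $\theta_{jc}\in[-1,1]$ depend on $\pi$ but not on $z$.

Now fix a cross $X$ and condition on the entries of $z$ in $X$. If $\pi$ matches
more than $n$ rows, then it matches one of the $n$ rows that do not belong to
$X$. For such a row $j$, the columns of $X$ contribute at most $q\le C/(4m)$ to
$\sum_c\theta_{jc}z_{jc}$. So the remaining terms must sum to more than
$C/(4m)$. These terms are independent, centred and bounded by $1$ in absolute
value. By Hoeffding's inequality and a union bound,
\begin{equation}\label{eq:fixed}
\Pr\big[\pi\text{ matches more than }n\text{ rows}\ \big\vert\ z\vert_X\big]
\le\delta:=n\exp\big(-C/(32m^2)\big).
\end{equation}

\emph{Step 2: the final state.} Split the solver unitary according to the index
$i$ selected by $w$. This writes it as a sum of $m$ operators, each depending on
only one row of $z$. Split each environment oracle according to the context of
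the queried state. This writes it as a sum of $C$ operators, each depending on
only one column. Here we complete $\mathcal O_P$ and $\mathcal O_{\pi_E}$ to
unitaries block by block, so that each block depends only on the distribution
that it prepares. The same decompositions hold for inverses and controlled
versions.

Let $\Psi_z$ be the final pure state of the algorithm, with all random choices
and intermediate measurement outcomes kept in ancillas. For each sequence of
outcomes, expand the product of the operators applied. This writes $\Psi_z$ as a
sum of vectors, each of which depends only on the entries of $z$ in one cross.
Consequently, in the Fourier expansion
\[
\Psi_z=\sum_{T\subseteq[m]\times[C]}\Big(\prod_{(j,c)\in T}z_{jc}\Big)\psi_T,
\]
we have $\psi_T=0$ unless $T$ is contained in a cross. Assign each such $T$ to
one cross containing it, and let $\Psi^X_z$ be the sum of the terms assigned to
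$X$. Then $\Psi^X_z$ depends only on $z\vert_X$. Moreover, by Parseval's
identity,
\[
\Psi_z=\sum_X\Psi_z^X,\qquad
\sum_X\E_z\Vert\Psi_z^X\Vert_2^2=\sum_T\norm{\psi_T}^2=1 .
\]

\emph{Step 3: the measurement.} Let $Q_\pi$ be the projector onto the output
$\pi$. Let $Q^z$ be the sum of $Q_\pi$ over the outputs that match more than $n$
rows of $z$. Conditioning on $z\vert_X$ and using Equation~\eqref{eq:fixed}, we
get
\[
\E_z\Vert Q^z\Psi^X_z\Vert_2^2
=\sum_\pi\E_z\Big[\mathbf 1\{\pi\text{ matches more than }n\text{ rows}\}\,
\Vert Q_\pi\Psi^X_z\Vert_2^2\Big]
\le\delta\,\E_z\Vert\Psi^X_z\Vert_2^2 .
\]
By the Cauchy--Schwarz inequality, the probability in the statement is
\[
\E_z\Vert Q^z\Psi_z\Vert_2^2
\le K\sum_X\E_z\Vert Q^z\Psi^X_z\Vert_2^2\le K\delta .\qedhere
\]
\end{proof}

\begin{theorem}[Quantum lower bound]\label{thm:lower}
Let $A\ge2$, $\gamma\in[0,1)$, $n\ge1$, $k\ge4n$ and $\eta>0$. Let $S$ be
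sufficiently large in terms of $A,\gamma,n,\eta$. Consider a quantum algorithm
for MDPs with these parameters that makes at most $n$ solver calls and at most
$S/(2500\,n^3\ln S)$ environment queries.
\begin{enumerate}
\item[(a)] On some instance with an $\eta$-solver, its error exceeds
$\Err(n)/16$ with probability at least $0.99$.
\item[(b)] If $\gamma>0$, then on some instance with an exact unrestricted
solver, its error exceeds $\frac13H(6n)^{-1/\alpha}$ with probability at least
$0.99$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use family I for (a) and family II for (b), with $C=\lfloor S/(8n)\rfloor$. Pad
the features with zero coordinates, and pad the state space with unreachable
absorbing states that have zero features. For large $S$ we have $S\le9nC$, so
the number of environment queries is at most
\[
\frac{36\,C}{2500\,m^2\ln C}\le\frac{C}{64\,m^2\ln C}.
\]

Draw $z$ uniformly. By Lemmas~\ref{lem:valid} and~\ref{lem:quantum}, the
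following two events both hold with probability tending to $1$ as $S\to\infty$,
uniformly over algorithms:
\[
\xi(z)\le\min\Big\{\frac\eta2,\frac r{100\sqrt n}\Big\},
\qquad\text{and the output matches at most $n$ rows.}
\]
So there is a $z$ satisfying the first condition for which the second holds with
probability at least $0.99$. By Lemma~\ref{lem:valid}, this $z$ defines an
instance of the required kind. By Lemma~\ref{lem:match}, with probability at
least $0.99$ the error is at least
\[
\frac r{\sqrt{32n}}-\frac r{100\sqrt n}>\frac r{6\sqrt n}.
\]
By Equation~\eqref{eq:r}, the right-hand side is at least
$\Err(n)/(6\sqrt7)>\Err(n)/16$ in family I. In family II it is at least
$H(6n)^{-1/\alpha}/\sqrt6$.
\end{proof}

\subsection{The optimal number of calls}

In the next two corollaries, upper bounds refer to Algorithm~\ref{alg}. Lower
bounds refer to quantum algorithms with $o(S/\log S)$ environment queries that
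reach error $\epsilon$ with probability at least $2/3$ on every instance, with
$S$ arbitrarily large.

\begin{corollary}\label{cor:calls}
Let $n^*$ be the least positive integer with $\Err(n^*)\le\epsilon$. The
following hold in the worst case over $k$.
\begin{enumerate}
\item[(a)] For $\eta$-solvers with $0<\eta\le\epsilon/28$, $576\,n^*$ calls
suffice, and $n$ calls do not suffice if $1\le n<n^*/256$.
\item[(b)] For fixed $A$ and $\gamma$, as $\epsilon\to0$,
\[
n^*=\begin{cases}
\Theta(\epsilon^{-\alpha})&\text{if }A\gamma^2>1,\\
\Theta(\epsilon^{-1}\log(1/\epsilon))&\text{if }A\gamma^2=1,\\
\Theta(\epsilon^{-1})&\text{if }A\gamma^2<1.
\end{cases}
\]
\item[(c)] For exact unrestricted solvers and fixed $A$ and $\gamma>0$,
$\Omega(\epsilon^{-\alpha})$ calls are necessary. This is tight if
$A\gamma^2>1$.
\item[(d)] If $\gamma\ge3/4$ and $(1-\gamma)\epsilon$ is below an absolute
constant, the optimal number of calls is
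$\Theta(((1-\gamma)\epsilon)^{-\alpha})$ with absolute constants, both for the
solvers in (a) and for those in (c).
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\Err(576n^*)\le\epsilon/24$, so Theorem~\ref{thm:upper} gives error at
most $\epsilon$ whenever $0\le\eta\le\epsilon/28$. If $256n<n^*$, then
$\Err(n)\ge16\,\Err(256n)>16\epsilon$, and Theorem~\ref{thm:lower}(a) applies.
This proves (a).

For the other parts, let $h=\lfloor\log_An\rfloor$. Then
\[
\Err(n)=\frac{\sqrt A}n\sum_{t=0}^{h-1}\big(\gamma\sqrt A\big)^t
+\frac{H\gamma^h}{\sqrt n}.
\]
For $\gamma>0$, the second term lies between $Hn^{-1/\alpha}$ and
$Hn^{-1/\alpha}/\gamma$. For $\gamma=0$, it vanishes once $n\ge A$.

If $A\gamma^2<1$, the first term is $\Theta(1/n)$. If $A\gamma^2=1$, it is
$\Theta(\log n/n)$. In both cases it dominates the second term. If
$A\gamma^2>1$, summing the geometric series and using $A^h\le n$ bounds the
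first term by $\gamma^h/\big((\gamma-A^{-1/2})\sqrt n\big)$, which is at most a
constant times the second. This proves (b). Part (c) follows from
Theorem~\ref{thm:lower}(b) and the upper bound above.

Finally, if $\gamma\ge3/4$, then $(1-\gamma)/(\gamma-A^{-1/2})<6$. Hence
\[
Hn^{-1/\alpha}\le\Err(n)\le10\,Hn^{-1/\alpha}.
\]
Since $1<\alpha<2$ in this range, (d) follows from Theorems~\ref{thm:upper}
and~\ref{thm:lower}.
\end{proof}

The factor $k$ in Equation~\eqref{eq:old} comes from the normalization of
\citet{abbeel}, in which feature vectors can have norm $\sqrt k$. We can also
determine the right power of $k$ in that normalization.

\begin{corollary}\label{cor:cube}
Fix $\epsilon>0$, $A$ and $\gamma$ with $A\gamma^2>1$. Suppose that the features
are only required to lie in $[0,1]^k$. For exact unrestricted solvers, the
optimal number of calls is $\Theta(k^{\alpha/2})$ as $k\to\infty$.
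\end{corollary}

\begin{proof}
For the upper bound, divide the features by $\sqrt k$ and apply
Corollary~\ref{cor:calls}(c) with target error $\epsilon/\sqrt k$.

For the lower bound, let $k'\in(k/2,k]$ be a power of two, and let $U$ be a
$k'\times k'$ Hadamard matrix with entries $\pm1$. For $n\le k/8$, take family
II padded to $k'$ coordinates. Each feature vector $\phi$ is zero or a standard
basis vector. Replace it by $(\mathbf 1+U\phi)/2\in[0,1]^{k'}$, where
$\mathbf 1$ is the all-ones vector, and pad with zeros to dimension $k$.

This applies a known affine map to all feature expectations and multiplies their
distances by $\sqrt{k'}/2$. Transform the vectors $\nu_{i,\sigma}$ and
$\hat\mu_E$ by the same map. The solver's choice of $(i,\sigma)$ is still
independent of $z$, so the proof of Theorem~\ref{thm:lower}(b) applies. It gives
error larger than $\frac16\sqrt{k'}\,H(6n)^{-1/\alpha}$. This exceeds $\epsilon$
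when $n$ is a small enough constant multiple of $k^{\alpha/2}$. Such an $n$ is
at most $k/8$ for large $k$, because $\alpha<2$.
\end{proof}

\section{Mixtures of few deterministic policies}\label{sec:mixture}

We now ask how many deterministic stationary policies must be mixed to match the
expert, regardless of how they are found. The \emph{occupancy measure} of a
policy is
\[
x_\pi(s,a)=\sum_{t\ge0}\gamma^t\,{\Pr}_\pi\big[s^{(t)}=s,\ a^{(t)}=a\big].
\]
It satisfies $\mu(\pi)=\sum_{s,a}x_\pi(s,a)\phi(s,a)$.

\begin{fact}[{\citealp[Section~6.9]{puterman}; \citealp[Chapter~3]{altman}}]
\label{fact:occupancy}
In a finite discounted MDP, the occupancy measure of any policy equals that of a
stationary policy. It is also a convex combination of occupancy measures of
deterministic stationary policies.
\end{fact}

The first lemma splits off a piece of a policy that behaves deterministically
for $h$ steps. The second shows that such a piece can be sampled with small
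variance.

\begin{lemma}\label{lem:peel}
For every policy $\pi$ and integer $h\ge0$, there are a deterministic stationary
policy $g$, a policy $\pi'$ that follows $g$ at times $0,\dots,h-1$, and a
policy $\pi''$ such that
\[
\mu(\pi)=A^{-h}\mu(\pi')+(1-A^{-h})\mu(\pi'').
\]
\end{lemma}

\begin{proof}
The case $h=0$ is trivial. By Fact~\ref{fact:occupancy}, we may assume that
$\pi$ is stationary. Let $g(s)$ be a most likely action at $s$, so that
$\pi(g(s)\vert s)\ge1/A$.

We can execute $\pi$ by tossing in advance one independent coin per time step,
with heads probability $1/A$. On heads we play $g(s)$. On tails we play $a$ with
probability $\big(\pi(a\vert s)-\mathbf 1\{a=g(s)\}/A\big)/(1-1/A)$. Let $\pi'$
be this procedure conditioned on the first $h$ coins all being heads, and let
$\pi''$ be the procedure conditioned on the complementary event.
\end{proof}

\begin{lemma}\label{lem:sample}
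Let $\gamma>0$, and suppose that $\pi'$ follows a deterministic stationary
policy $g$ at times $0,\dots,h-1$. Then there is a random mixture of at most two
deterministic stationary policies whose feature expectation $Y$ satisfies
\[
\E Y=\mu(\pi'),\qquad \E\norm{Y-\mu(\pi')}^2\le16H^4\gamma^{2h}.
\]
\end{lemma}

\begin{proof}
By Fact~\ref{fact:occupancy}, write $x_{\pi'}=\sum_jp_jx_{g_j}$, where $p$ is a
probability vector and the $g_j$ are deterministic and stationary. Let
$d_j=\norm{\mu(g_j)-\mu(g)}$. Couple the trajectories of $g_j$ and $g$ until the
first time $\tau$ at which their actions differ. This gives
\[
d_j\le2H\,\E[\gamma^\tau]\le2H\sum_s\sum_{a\ne g(s)}x_{g_j}(s,a).
\]
The policy $\pi'$ deviates from $g$ only at times $t\ge h$. Averaging over $j$
therefore gives
\[
\sum_jp_jd_j\le D:=2H^2\gamma^h .
\]

Call $j$ \emph{near} if $d_j\le D$, and \emph{far} otherwise. The far indices
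have total weight $p_{\mathrm{far}}<1$. Draw an index $J$ from $p$ conditioned
on being near. Independently draw a pair $(J',\theta)$, which equals $(j,D/d_j)$
with probability $p_jd_j/D$ for each far $j$. These probabilities sum to at most
$1$. With the remaining probability, let $\theta=0$ and let $J'$ be any fixed
index. Since $\theta\in[0,1]$, the vector
\[
Y=(1-\theta)\mu(g_J)+\theta\mu(g_{J'})
\]
is the feature expectation of a mixture.

We have $\E\theta=p_{\mathrm{far}}$ and
$\E[\theta\mu(g_{J'})]=\sum_{j\text{ far}}p_j\mu(g_j)$. By independence,
$\E[(1-\theta)\mu(g_J)]=\sum_{j\text{ near}}p_j\mu(g_j)$. Hence
$\E Y=\mu(\pi')$. Also $\norm{Y-\mu(g)}\le d_J+\theta d_{J'}\le2D$ always, so
the variance of $Y$ is at most $4D^2$.
\end{proof}

\begin{theorem}[Optimal mixture size]\label{thm:mixture}
Let $A\ge2$, $\gamma\in(0,1)$ and $\ell=\lceil\ln(2/\gamma^2)\rceil$.
\begin{enumerate}
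\item[(a)] For every MDP, every expert and every integer $h\ge0$, some mixture
of at most $(4\ell+2)A^h$ deterministic stationary policies has error at most
$6H^2A^{-h/\alpha}$.
\item[(b)] For every $n\ge1$, there are an MDP with at most $8n$ states and $4n$
features, and an expert, such that every mixture of at most $n$ deterministic
policies has error at least $H(6n)^{-1/\alpha}$.
\end{enumerate}
Hence, for fixed $A$ and $\gamma$, the worst-case mixture size needed for error
$\epsilon$ is $\Theta(\epsilon^{-\alpha})$.
\end{theorem}

\begin{proof}
(a) We apply Lemma~\ref{lem:peel} to $\pi_E$, and then repeatedly to the
remainder $\pi''$, in phases $u=0,\dots,h$. Phase $u$ consists of $\ell A^{h-u}$
applications with depth $h-u$. It multiplies the weight of the remainder by
\[
\big(1-A^{-(h-u)}\big)^{\ell A^{h-u}}\le e^{-\ell}\le\gamma^2/2 .
\]
The last phase has depth $0$ and leaves no remainder. After discarding pieces of
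weight zero, we obtain a convex combination
\[
\mu_E=\sum_{i=1}^N\lambda_i\mu(\pi_i'),\qquad N\le2\ell A^h,
\]
where $\pi'_i$ follows a deterministic stationary policy for $h_i$ steps. The
pieces from phase $u$ have $h_i=h-u$ and total weight at most $(\gamma^2/2)^u$.
Therefore
\[
\sum_i\lambda_i\gamma^{2h_i}
\le\sum_{u=0}^h(\gamma^2/2)^u\gamma^{2(h-u)}\le2\gamma^{2h}.
\]

For each $i$, let $\bar Y_i$ be the average of $n_i=\lceil\lambda_iA^h\rceil$
samples from Lemma~\ref{lem:sample} applied to $\pi_i'$, with all samples
independent. Then $Z=\sum_i\lambda_i\bar Y_i$ is the feature expectation of a
mixture of at most $2\sum_in_i\le2(A^h+N)\le(4\ell+2)A^h$ deterministic
stationary policies. It has mean $\mu_E$, and
\[
\E\norm{Z-\mu_E}^2\le\sum_i\frac{\lambda_i^2}{n_i}\,16H^4\gamma^{2h_i}
\le32H^4\gamma^{2h}A^{-h}=32H^4A^{-2h/\alpha}.
\]
Some outcome of $Z$ therefore has the claimed error.

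(b) Take family II with $C=1$. Then $\mu_E=\frac1m\sum_jr_je_{j,+}$. A
deterministic policy has a single trajectory, so its feature expectation has one
nonzero coordinate. A mixture of $n$ such policies thus vanishes on at least $n$
of the $m=2n$ coordinates $(j,+)$. By Equation~\eqref{eq:r}, its error is at
least $r/(2\sqrt n)\ge H(6n)^{-1/\alpha}$.
\end{proof}

Part (b) makes no assumption on the solver or on the number of environment
queries. It applies to every classical or quantum algorithm that adds one
deterministic policy per iteration and returns a mixture of them, even if those
policies are optimal at every state.

\section{Conclusion}\label{sec:conclusion}

For fixed $A$ and $\gamma$ with $A\gamma^2>1$, the iteration bound of
\citet{ambainis} can be lowered to $O(\epsilon^{-\alpha})$, with no dependence
on $k$, by changing the rule that selects the next reward. In the black-box
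model it cannot be lowered further, even with solver calls in superposition. In
that model, any worst-case quantum advantage beyond a constant factor has to
come from the cost of an iteration.

Three questions remain open. First, when $A\gamma^2\le1$, our tight lower bound
uses a solver restricted to a class of policies. For unrestricted solvers,
Table~\ref{tab} leaves a gap. Second, the solver in Theorem~\ref{thm:lower}(b)
is optimal from the initial distribution. A solver that returns optimal actions
at all states reveals more. We have not determined whether this helps a learner
that may output policies other than mixtures of the solver's answers. Third, we
have counted calls only, and it would be useful to attain the rate $\Err(n)$
with an update as cheap as a Frank--Wolfe step.

\end{document}
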